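# The Gaussian MMSE Bounds over a KL Ball: A Short Proof and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fauß, Zoubir, Dytso and Poor stated that, in additive Gaussian noise, both the largest and the smallest minimum mean square error over a Kullback–Leibler ball with Gaussian center are attained by Gaussian inputs. Here the upper bound is obtained, at full strength, from one identity and the nonnegativity of the divergence. The lower bound cannot be proved as stated, because it is false. The same identity shows that it holds when the reference covariance is dominated by the output covariance of the proposed minimizer, and a two-component mixture shows that it fails in every other case. A numerical counterexample that can be checked by hand is included.

## 1. Introduction and Problem Formulation

Bounds on the minimum mean square error (MMSE) that hold throughout a neighborhood of a nominal prior serve two purposes. Upper bounds certify robust estimators, and lower bounds limit what any estimator can achieve. For Kullback–Leibler (KL) neighborhoods of a Gaussian prior, both kinds were stated in [1] and extended in [2, 3]. The proof in [1] applies Fréchet derivatives and Karush–Kuhn–Tucker conditions to an auxiliary $f$-divergence problem. Gaussian worst cases have also been obtained, in a more general control setting, by moment relaxation and convex duality [4]. KL constraints on the joint input–output distribution, which define a different problem, are treated in [5, 6].

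In this paper, the optimization machinery is replaced by a direct comparison of two divergences. This proves the upper bound of [1] in a few lines. It also exposes a term that is missing from the argument for the lower bound, and leads to the exact condition under which that bound is true.

Consider the channel
$$Y=X+N,\qquad N\sim\mathcal N(0,\Sigma_N),$$
on $\mathbb R^K$, with $N$ independent of $X\sim P$. For a measurable estimator $f$, write
$$\operatorname{mse}(f,P)=E\|f(Y)-X\|^2,\qquad \operatorname{mmse}(P)=\inf_f\operatorname{mse}(f,P).$$
Let $P_0=\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal P_\varepsilon=\{P: D_{\rm KL}(P\|P_0)\le\varepsilon\}$. The two problems are
$$\sup_{P\in\mathcal P_\varepsilon}\operatorname{mmse}(P),\tag{1}$$
$$\inf_{P\in\mathcal P_\varepsilon}\operatorname{mmse}(P).\tag{2}$$
Since $\mathcal P_0=\{P_0\}$, only $\varepsilon>0$ needs to be considered.

Section 2 contains the result and Section 3 comments on it. The proof follows in Section 4, and Section 5 gives two examples.

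*Notation.* The matrices $\Sigma_0,\Sigma_N,\Sigma_X$ are positive definite, $\preceq$ is the positive semidefinite order, and logarithms are natural. To each $\Sigma_X$ are associated
$$S=\Sigma_X+\Sigma_N,\qquad W_X=\Sigma_XS^{-1},\qquad W_N=\Sigma_NS^{-1}=I-W_X,$$
$$D_N=\Sigma_XW_N^{\mathsf T}W_N,\qquad M=(\Sigma_X^{-1}+\Sigma_N^{-1})^{-1}=W_N\Sigma_X .$$
For the input $Q=\mathcal N(\mu_0,\Sigma_X)$, the posterior is $\mathcal N(f_Q(y),M)$, where $f_Q(y)=W_Xy+W_N\mu_0$. In particular, $\operatorname{mmse}(Q)=\operatorname{mse}(f_Q,Q)=\operatorname{tr}M$.

## 2. Result

**Theorem.** Let $(\alpha,\Sigma_X)$ solve
$$\Sigma_X=(I+\alpha D_N)\Sigma_0,\tag{3}$$
$$\alpha\operatorname{tr}(D_N)-\log\det(I+\alpha D_N)=2\varepsilon,\tag{4}$$
and let $Q=\mathcal N(\mu_0,\Sigma_X)$.

**(a)** If $\alpha\ge0$, then $Q$ is the unique solution of (1), and $f_Q$ is a minimax estimator over $\mathcal P_\varepsilon$.

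**(b)** If $\alpha\le0$, then $Q$ solves (2) if and only if
$$\Sigma_0\preceq\Sigma_X+\Sigma_N.\tag{5}$$
In that case it is the unique solution.

Part (a) is the first half of the result in [1], with uniqueness added. The second half of that result asserts that $Q$ solves (2) whether or not (5) holds.

## 3. Discussion

1) The argument in [1] shows, for $\alpha<0$, that $Q$ is the best input for $f_Q$ and that $f_Q$ is the best estimator for $Q$. In the max–min problem (1), the corresponding two properties define a saddle point and suffice. Problem (2) is a joint minimization, where optimality in each variable separately does not imply global optimality. The same step occurs in [3], whose single-channel case is therefore affected as well. The abstract of [2] announces a lower bound but claims tightness only for the upper one; the full text of [2] was not available for comparison.

2) The tools used below are classical. Identity (9) is an instance of the Pythagorean identity for exponential tilts [7], whose role in robust Bayes problems is explained in [8]. The tilt itself appears in [1, 5]. Inequality (10) is a form of the reverse logarithmic Sobolev inequality for the heat semigroup [9], and bounding an equivocation by a Chernoff coefficient goes back at least to [10]. To the author's knowledge, the criterion (5) is new.

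3) Solutions of (3) and (4) exist for both signs of $\alpha$. Indeed, the set of $\Sigma_X$ with $D_{\rm KL}(Q\|P_0)\le\varepsilon$ is compact, and the gradient $W_N^{\mathsf T}W_N$ of $\operatorname{tr}M$ never vanishes. The extrema of $\operatorname{tr}M$ therefore lie on the boundary, where the gradient $\frac12(\Sigma_0^{-1}-\Sigma_X^{-1})$ of the constraint is nonzero. The Lagrange multiplier rule gives (8) below, which is equivalent to (3), with $\alpha>0$ at a maximum and $\alpha<0$ at a minimum. The boundary condition is (4).

4) Let $\Sigma_0=\sigma_0^2I$, $\Sigma_N=\sigma_N^2I$ and $\rho=\sigma_N^2/\sigma_0^2$. The isotropic solution with $\alpha<0$ is $\Sigma_X=u\sigma_0^2I$, where $u\in(0,1)$ satisfies $u-1-\log u=2\varepsilon/K$. Condition (5) reads $u\ge1-\rho$. Hence, the lower bound of [1] is valid exactly when
$$\rho\ge1,\qquad\text{or}\qquad \rho<1\ \text{ and }\ 2\varepsilon/K\le-\rho-\log(1-\rho).\tag{6}$$

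5) If no solution with $\alpha<0$ satisfies (5), the value of (2) is not determined here. However, the standard entropy method gives, for all $P\in\mathcal P_\varepsilon$,
$$\operatorname{mmse}(P)\ge K(\det\Sigma_N)^{1/K}\exp\Bigl(-\frac{2\varepsilon+\operatorname{tr}(\Sigma_0^{-1}\Sigma_N)}{K}\Bigr).\tag{7}$$
To see this, let $h$ denote differential entropy and $p_0$ the density of $P_0$. Then $h(X)\ge-\varepsilon-E\log p_0(X)$ and
$$h(Y)\le-E\log p_0(Y)=-E\log p_0(X)+\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Sigma_N).$$
Inserting both into
$$h(X)+h(N)-h(Y)=h(X|Y)\le\tfrac K2\log\bigl(2\pi e\operatorname{mmse}(P)/K\bigr)$$
yields (7). In the white case, (7) equals the Gaussian value at the threshold in (6).

## 4. Proof

The idea is that the log-likelihood ratio of $Q$ to $P_0$ equals, up to a constant, $\alpha/2$ times the risk of $f_Q$. Note that $\alpha\ne0$ by (4). Moreover, every $P\in\mathcal P_\varepsilon$ has finite second moments: integrate $ab\le a\log a+e^{b}$ against $P_0$, with $a=\mathrm dP/\mathrm dP_0$, $b=c\|x\|^2$ and $c>0$ small.

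### 4.1. An identity for the divergence

Multiplying (3) by $\Sigma_X^{-1}$ on the left and by $\Sigma_0^{-1}$ on the right gives
$$\Sigma_0^{-1}-\Sigma_X^{-1}=\alpha W_N^{\mathsf T}W_N.\tag{8}$$
Since $\Sigma_X\Sigma_0^{-1}=I+\alpha D_N$, equation (4) says that $D_{\rm KL}(Q\|P_0)=\varepsilon$.

By (8) and $f_Q(Y)-X=W_XN-W_N(X-\mu_0)$,
$$\log\frac{\mathrm dQ}{\mathrm dP_0}(x)=\frac\alpha2\|W_N(x-\mu_0)\|^2+c_1,\qquad \operatorname{mse}(f_Q,P)=E_P\|W_N(X-\mu_0)\|^2+c_2,$$
with constants that depend on neither $x$ nor $P$. Therefore, for $P\in\mathcal P_\varepsilon$,
$$D_{\rm KL}(P\|P_0)-D_{\rm KL}(P\|Q)=E_P\log\frac{\mathrm dQ}{\mathrm dP_0}=\frac\alpha2\operatorname{mse}(f_Q,P)+c_3 .$$
Subtracting the case $P=Q$ gives
$$\boxed{\;\frac\alpha2\bigl[\operatorname{mse}(f_Q,P)-\operatorname{mmse}(Q)\bigr]+D_{\rm KL}(P\|Q)=D_{\rm KL}(P\|P_0)-\varepsilon\le0.\;}\tag{9}$$

### 4.2. Proof of the upper bound

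For $\alpha>0$, (9) yields
$$\operatorname{mmse}(P)\le\operatorname{mse}(f_Q,P)\le\operatorname{mmse}(Q)-\frac2\alpha D_{\rm KL}(P\|Q).$$
Thus $Q$ is the unique maximizer. The worst-case MSE of $f_Q$ is $\operatorname{mmse}(Q)$, which no estimator can improve on under $Q$, so $f_Q$ is minimax. This proves (a). ∎

### 4.3. Proof of the lower bound under (5)

Let $\alpha<0$, $P\in\mathcal P_\varepsilon$ and $\Delta=E_P[X|Y]-f_Q(Y)$. By orthogonality,
$$\operatorname{mse}(f_Q,P)=\operatorname{mmse}(P)+E\|\Delta\|^2 .$$
The last term is the one missing in [1]. It has to be absorbed by $D_{\rm KL}(P\|Q)$.

The log-ratio of two Gaussian densities with equal covariance is affine. Hence, any distribution $R$ with mean $m$ satisfies
$$D_{\rm KL}\bigl(R\|\mathcal N(m',M)\bigr)=D_{\rm KL}\bigl(R\|\mathcal N(m,M)\bigr)+\tfrac12(m-m')^{\mathsf T}M^{-1}(m-m').$$
Let $P_Y,Q_Y$ be the output distributions. Since both inputs pass through the same channel, the chain rule and the last display give
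$$\begin{aligned}D_{\rm KL}(P\|Q)&=D_{\rm KL}(P_Y\|Q_Y)+E\,D_{\rm KL}\bigl(P_{X|Y}\|\mathcal N(f_Q(Y),M)\bigr)\\&\ge D_{\rm KL}(P_Y\|Q_Y)+\tfrac12E[\Delta^{\mathsf T}M^{-1}\Delta].\end{aligned}\tag{10}$$
Substituting into (9),
$$\frac{|\alpha|}2\bigl[\operatorname{mmse}(P)-\operatorname{mmse}(Q)\bigr]\ge D_{\rm KL}(P_Y\|Q_Y)+\tfrac12E\bigl[\Delta^{\mathsf T}(M^{-1}+\alpha I)\Delta\bigr].\tag{11}$$
From $M=W_N\Sigma_X$ it follows that $W_N^{\mathsf T}M^{-1}W_N=W_N^{\mathsf T}\Sigma_X^{-1}=\Sigma_X^{-1}-S^{-1}$. Adding (8) gives
$$W_N^{\mathsf T}(M^{-1}+\alpha I)W_N=\Sigma_0^{-1}-S^{-1}.$$
As $W_N$ is invertible, (5) is equivalent to $M^{-1}+\alpha I\succeq0$. The right side of (11) is then nonnegative, so $Q$ solves (2). Any other minimizer has $P_Y=Q_Y$, and hence $P=Q$, because the characteristic function of $N$ has no zeros. ∎

### 4.4. Necessity of (5)

If (5) fails, then $Q_Y$ has lighter tails than $P_0$ in some direction. A small mass placed far out in that direction lowers the divergence, yet is almost always recognized from $Y$. The divergence saved can be spent on shrinking the covariance.

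Translate so that $\mu_0=0$. Since $S^{-1}\not\preceq\Sigma_0^{-1}$, there is a vector $v$ with
$$a:=v^{\mathsf T}\Sigma_0^{-1}v<b:=v^{\mathsf T}S^{-1}v.$$
Fix $\theta\in(0,1)$ and $\kappa$ with $a<\kappa<\theta b$. For $t>0$, put $\delta=e^{-\kappa t^2/2}$ and let $P$ be the distribution of
$$X=Z+tBv,\qquad Z\sim Q_\delta:=\mathcal N\bigl(0,(1-\delta)\Sigma_X\bigr),\qquad B\sim\mathrm{Bernoulli}(\delta),$$
with $Z,B,N$ independent. All asymptotics refer to $t\to\infty$.

*Recognizing $B$.* Given $B=i$, the output has a Gaussian density $r_i$ with mean $itv$ and covariance $S_\delta=S-\delta\Sigma_X\preceq S$. Completing the square gives
$$\int r_1^\theta r_0^{1-\theta}=e^{-\theta(1-\theta)t^2v^{\mathsf T}S_\delta^{-1}v/2}\le e^{-\theta(1-\theta)bt^2/2}.$$
Let $\beta=\Pr(B=1|Y)$. The binary entropy function satisfies
$$\beta(1-\beta)\le H_2(\beta)\le C_\theta\,\beta^\theta(1-\beta)^{1-\theta}.$$
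The first inequality follows from $1-\beta\le-\log\beta$. The second holds for some finite $C_\theta$ because the ratio $H_2(\beta)/(\beta^\theta(1-\beta)^{1-\theta})$ is continuous on $(0,1)$ and tends to zero at both ends. Using Bayes' rule,
$$E[\beta(1-\beta)]\le H(B|Y)\le C_\theta\,\delta^\theta\!\int r_1^\theta r_0^{1-\theta}\le C_\theta\,\delta\,e^{-(1-\theta)(\theta b-\kappa)t^2/2}=o(\delta/t^2).\tag{12}$$

*The divergence.* By data processing and (12),
$$I(B;X)\ge H(B)-H(B|Y)\ge\delta\log(1/\delta)-o(\delta)=\delta\kappa t^2/2-o(\delta).$$
Also $D_{\rm KL}(Q_\delta\|P_0)=\varepsilon+O(\delta)$. Consequently, for large $t$,
$$\begin{aligned}D_{\rm KL}(P\|P_0)&=E\,D_{\rm KL}(P_{X|B}\|P_0)-I(B;X)\\&=D_{\rm KL}(Q_\delta\|P_0)+\delta at^2/2-I(B;X)\\&\le\varepsilon+O(\delta)-\delta(\kappa-a)t^2/2<\varepsilon .\end{aligned}$$

*The MMSE.* With $V=\Sigma_NS_\delta^{-1}$, one has $E[X|Y,B]=(I-V)Y+tBVv$. Orthogonality and (12) give
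$$\operatorname{mmse}(P)=\operatorname{mmse}(Q_\delta)+t^2\|Vv\|^2E[\beta(1-\beta)]=\operatorname{mmse}(Q_\delta)+o(\delta).$$
Finally,
$$\operatorname{mmse}(Q_\delta)=\operatorname{tr}\bigl[((1-\delta)^{-1}\Sigma_X^{-1}+\Sigma_N^{-1})^{-1}\bigr]=\operatorname{tr}M-\delta\operatorname{tr}(M\Sigma_X^{-1}M)+O(\delta^2),$$
and $\operatorname{tr}(M\Sigma_X^{-1}M)>0$. For large $t$, therefore, $P\in\mathcal P_\varepsilon$ and $\operatorname{mmse}(P)<\operatorname{mmse}(Q)$. This completes the proof of (b). ∎

## 5. Numerical Examples

The first example shows, independently of Section 4, that the lower bound can fail by a wide margin. The second evaluates its range of validity.

### 5.1. An explicit counterexample

The construction borrows the quantization idea familiar from Witsenhausen's problem [11]. Let $K=1$, $P_0=\mathcal N(0,1)$ and $\varepsilon=\log m$ for an integer $m\ge2$. Sort the intervals $[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, into $m$ classes according to $j \bmod m$. The union $A$ of some class has $P_0(A)\ge1/m$. Thus $P=P_0(\,\cdot\,|A)$ satisfies
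$$D_{\rm KL}(P\|P_0)=-\log P_0(A)\le\varepsilon.$$

Estimate $X$ by the midpoint nearest to $Y$ among the intervals of this class. If $|N|<(m-1)\ell/2$, the correct interval is selected and the error is at most $\ell/2$. Otherwise, the error is at most $|N|+m\ell/2\le(2+\frac1{m-1})|N|$. Hence
$$\operatorname{mmse}(P)\le\frac{\ell^2}4+\Bigl(2+\frac1{m-1}\Bigr)^2E\bigl[N^2\,\mathbf 1\{|N|\ge(m-1)\ell/2\}\bigr].\tag{13}$$

Take $m=7$ and $\ell=\sigma_N=1/20$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, the expectation in (13) is $2(3\varphi(3)+\Phi(-3))\sigma_N^2<0.03\,\sigma_N^2$. It follows that
$$\operatorname{mmse}(P)<0.4\,\sigma_N^2 .$$
The Gaussian candidate has variance $u=e^{u-1}/49>1/(49e)>3\sigma_N^2$, so the lower bound asserted in [1] is
$$\frac{u\,\sigma_N^2}{u+\sigma_N^2}>0.75\,\sigma_N^2 .$$

No constant factor repairs the bound. For $\ell=\sigma_N/\sqrt m$, the right side of (13) divided by $\sigma_N^2$ does not depend on $\sigma_N$ and tends to $0$ as $m\to\infty$. For each fixed $m$, the asserted bound divided by $\sigma_N^2$ tends to $1$ as $\sigma_N\to0$.

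### 5.2. Range of validity

For a white signal in white noise, (6) shows that the lower bound holds for every $\varepsilon$ at signal-to-noise ratios up to 0 dB. The largest admissible $\varepsilon/K$ is about $0.032$ at 5 dB and about $0.0027$ at 10 dB.

The comparison with the Cramér–Rao bound in [1] is made at 5 dB. A Laplace prior, for instance, has divergence $(\log\pi-1)/2\approx0.072$ from the closest Gaussian, which is outside the admissible range. The value reported for such a prior therefore cannot be justified by its membership in the KL ball alone, whereas (7) still applies.
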